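\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath}

\newtheorem{Remark}{\bf Remark}[section]
\newtheorem{Problem}{\bf Problem}[section]
\newtheorem{Theorem}{\bf Theorem}[section]
\newtheorem{Lemma}{\bf Lemma}[section]
\newtheorem{Assumption}{\bf Assumption}[section]
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}

\begin{document}
\title{The Order of the Least Average Sampling Rate for Leader-Following Consensus of Unstable Linear Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how few samples per unit time are needed for leader-following consensus of stabilizable, exponentially unstable linear agents under a constant gain, a zero-order hold, and synchronous sampling instants that may be designed. One design has to serve all weighted digraphs whose spectrum lies in a lens with vertices $1$ and $\kappa$ and half-angle $\theta<\pi/2$. We show that the least average rate has order $\kappa^{\rho}$ with $\rho=\pi/(2\pi-2\theta)<1$, which is $\sqrt{\kappa}$ for undirected graphs. This order is attained with a gain, an overshoot and a decay rate independent of $\kappa$, the last two under a numerical range condition. If the non-decaying modes are fully actuated, the infimum equals $\alpha/\ln\frac{\kappa^{\rho}+1}{\kappa^{\rho}-1}$, where $\alpha$ is the growth rate of the leader. Under a common numerical range condition, the same rate bounds hold for switching graphs with any prescribed positive dwell time. In contrast, a rate of order $\kappa$ is necessary for periodic sampling when the system matrix has positive trace, for arbitrary switching, and for first-order agents that repeat a sampling pattern with arbitrary clock offsets and must have a size-independent overshoot.
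\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} a digitally implemented multi-agent system, every update of the control inputs costs a round of measurement or communication. If the leader is exponentially unstable, the updates can never stop, and their number per unit time is a permanent cost of keeping the followers in consensus. This cost grows with the ratio $\kappa$ between the extreme eigenvalues of the network.

The sampled-data consensus problem has mostly been studied through upper bounds on the sampling intervals. In \cite{XiaoShiRen}, such bounds were derived for general linear agents with asynchronous sampling and delays. Liu and Huang \cite{LiuHuang19} gave an explicit bound for the leader-following problem over static and switching digraphs. Their update \cite{LiuHuang20} changed the setting in two ways: the followers must share their sampling instants, and these instants need not be equally spaced. The bound of \cite{LiuHuang20} asks for a rate of order $\kappa^2$. On the side of necessity, the consensusability condition of You and Xie \cite{YouXie} shows that, for single-input agents without stable modes, periodic sampling needs a rate of order $\kappa$. This limit also applies to every criterion that admits all sampling sequences with intervals in a given range, because periodic sampling is one of them. Better dependence on $\kappa$ is known when the control law is enlarged, by dynamic protocols in \cite{LiChen} and, for discrete-time integrators, by time-varying gains in \cite{YiChaiZhang}.

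In this paper, we keep the control law of \cite{LiuHuang20}, with its constant gain and zero-order hold, and ask what the two changes made there are worth. A common clock allows the followers to execute a designed irregular schedule. \emph{What is the least average sampling rate that such a schedule can achieve?} We are not aware of an earlier answer. For a single known plant with an $h_2$ cost, even spacing is optimal \cite{Antunes}. For a family of networks the situation is different.

First, for all stabilizable and exponentially unstable agents, the least rate over weighted digraphs with spectrum in a lens of half-angle $\theta<\pi/2$ has order $\kappa^{\pi/(2\pi-2\theta)}$. We find its exact value when the non-decaying modes are fully actuated. Second, the optimal order is compatible with a fixed gain and, under a numerical range condition, with transient bounds that are independent of $\kappa$ and of the number of agents. Third, the rate bounds survive switching with a prescribed positive dwell time, provided the numerical ranges lie in the lens for a common diagonal scaling. Fourth, the saving relies on both changes. It is lost with equal spacing if the system matrix has positive trace. For first-order agents with a cyclic schedule, it is also lost if a size-independent overshoot is required under arbitrary clock offsets.

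The underlying idea comes from numerical analysis. Chebyshev step sizes accelerate Richardson's iteration \cite{Young} and explicit time stepping \cite{Alexiades}, and the best polynomial convergence factor on a set is given by its Green function \cite{Driscoll}. These facts do not settle our problem. Sampling intervals must be real and positive even when the spectrum is complex. Moreover, the transition matrices of different intervals do not commute, and a long interval can amplify the coupling between the state components by a factor of order $\kappa$. Recursive orderings that limit such amplification are due to Lebedev and Finogenov \cite{Lebedev} and were refined in \cite{Agarwal}. They concern real spectra, and the perturbation bounds of \cite{Agarwal} grow polynomially with $\kappa$. Our main technical step, Lemma \ref{LemWord}, borrows their binary splitting and adds a recursive damping stage, which yields a bound independent of $\kappa$ on a sector.

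\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm or the matrix norm induced by it, and $\otimes$ is the Kronecker product. The numerical range of a square matrix $X$ is $\mathcal{W}(X)=\{v^{*}Xv:\|v\|=1\}$. A \emph{word} $W=(T_1,\dots,T_q)$ is a finite sequence of positive numbers, with $\#W=q$ and $|W|=\sum_jT_j$. Juxtaposition of words is concatenation, $W/k$ is $W$ with all entries divided by $k$, and a prefix of $W$ may be empty or equal to $W$.

\section{Preliminaries and Problem Formulation}
The leader and the $N$ followers are
\begin{equation}\label{agents}
\dot x_0=Ax_0,\qquad \dot x_i=Ax_i+Bu_i,\quad i=1,\dots,N,
\end{equation}
where $A\in\mathbb{R}^{n\times n}$ and $B\in\mathbb{R}^{n\times m}$. A network is given by weights $a_{ij}\ge0$, $1\le i\le N$, $0\le j\le N$, with $a_{ii}=0$. Its matrix $H\in\mathbb{R}^{N\times N}$ has entries $h_{ii}=\sum_{j=0}^Na_{ij}$ and $h_{ij}=-a_{ij}$ for $i\ne j$. Thus the network matrices are the matrices with nonpositive off-diagonal entries and nonnegative row sums. A switching network is a finite family $\{H_p\}$ together with a right-continuous piecewise constant signal $\sigma(t)$.

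The control law is that of \cite{LiuHuang20}:
\begin{equation}\label{law}
u_i(t)=K\sum_{j=0}^Na_{ij}(t_s)\big(x_j(t_s)-x_i(t_s)\big),\ \ t\in[t_s,t_{s+1}),
\end{equation}
where $0=t_0<t_1<\cdots$ tends to infinity and $T_s=t_{s+1}-t_s$. A \emph{design} is a pair $(K,\{t_s\})$, and its \emph{average sampling rate} is
\[
\nu=\liminf_{s\to\infty}s/t_s .
\]
A design is \emph{periodic} if $T_s$ is constant and \emph{cyclic} if the intervals repeat a fixed word. All designs constructed below are cyclic, so their intervals lie between two positive constants, as required in \cite{LiuHuang20}.

Let $\bar x$ stack the errors $x_i-x_0$. Consensus means that $\bar x(t)\to0$ for all initial states. On $[t_s,t_{s+1})$,
\[
\dot{\bar x}(t)=(I_N\otimes A)\bar x(t)-(H_{\sigma(t_s)}\otimes BK)\bar x(t_s).
\]
For $\lambda\in\mathbb{C}$, let $\Phi(t,\lambda)$ be the transition matrix from time $0$ of $\dot\xi(t)=A\xi(t)-\lambda BK\xi(t_s)$. Then $\Phi(t_s,\lambda)=S_{T_{s-1}}(\lambda)\cdots S_{T_0}(\lambda)$, where
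\begin{equation}\label{step}
S_T(\lambda)=e^{AT}-\lambda\int_0^Te^{At}dt\,BK .
\end{equation}

For $\kappa>1$ and $0\le\theta<\pi/2$, define the closed convex lens
\[
\Omega=\Omega(\kappa,\theta)=\{1,\kappa\}\cup\Big\{\lambda:\Big|\arg\frac{\lambda-1}{\kappa-\lambda}\Big|\le\theta\Big\}.
\]
It is the interval $[1,\kappa]$ when $\theta=0$. Every $\lambda\in\Omega$ satisfies $1\le|\lambda|\le\kappa$ and $|\arg\lambda|\le\theta$. Put
\begin{equation}\label{rhog}
\rho=\frac{\pi}{2(\pi-\theta)}\in\Big[\frac12,1\Big),\qquad g=\ln\frac{\kappa^\rho+1}{\kappa^\rho-1}.
\end{equation}
Note that $(\kappa^\rho-1)/2\le1/g\le\kappa^\rho/2$.

\begin{Problem}\label{Prob}
Find the infimum $\nu^*$ of the rates of the designs that achieve consensus for every static network, of any size, whose matrix has its spectrum in $\Omega$.
\end{Problem}

\begin{Remark}
A positive factor in $H$ can be absorbed in $K$. After such a scaling, any compact subset of the open right half-plane lies in some $\Omega(\kappa,\theta)$. Hence every network in which all followers are reachable from the leader belongs to one of these classes. Undirected follower graphs correspond to $\theta=0$. Our upper bounds apply in particular to the $0$--$1$ weights of \cite{LiuHuang20}, while the lower bounds use the freedom in the weights.
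\end{Remark}

\begin{Assumption}\label{Ass1}
The pair $(A,B)$ is stabilizable, and the largest real part $\alpha$ of an eigenvalue of $A$ is positive.
\end{Assumption}

Let $h$ be the sum of the positive real parts of the eigenvalues of $A$. In suitable coordinates, $A=\mathrm{diag}(A_u,A_-)$, where $A_-$ is Hurwitz and the eigenvalues of $A_u$ have nonnegative real parts. With $B_u$ the corresponding rows of $B$, the pair $(A_u,B_u)$ is controllable. We say that the non-decaying modes are \emph{fully actuated} if $B_u$ has full row rank. This holds, for example, whenever $A_u$ is a scalar, whatever the stable dynamics.

Besides standard potential theory \cite{Ransford}, we use the theorem of Crouzeix and Palencia \cite{Crouzeix}: for a square matrix $X$ and matrices $C_j$ of equal size,
\begin{equation}\label{CP}
\Big\|\sum_jX^j\otimes C_j\Big\|\le(1+\sqrt2)\max_{\lambda\in\mathcal{W}(X)}\Big\|\sum_j\lambda^jC_j\Big\|.
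\end{equation}
For a positive definite diagonal matrix $D$, we write $\|\bar x\|_D=\|(D^{1/2}\otimes I)\bar x\|$.

\section{Technical Lemmas}
The first two lemmas describe the lens. The next two construct the schedule, and the last two apply it to the agents.

\begin{Lemma}\label{LemReal}
Every point of $[1,\kappa]$, and every interior point of $\Omega$, is an eigenvalue of a normal network matrix $H$ with $\mathcal{W}(H)\subset\Omega$.
\end{Lemma}
\begin{Proof}
For a real point, take $N=1$. Otherwise, write $\lambda=\frac{\kappa+1}2-\frac{\kappa-1}2\zeta$. In this variable $\Omega$ becomes
\[
\Omega'=\{\zeta:|\zeta|\le1,\ 2|\mathrm{Im}\,\zeta|\le(1-|\zeta|^2)\tan\theta\}.
\]
This set is invariant under conjugation and under multiplication by numbers in $[0,1]$. It is also invariant under powers, since $|\mathrm{Im}\,\zeta^j|\le j|\zeta|^{j-1}|\mathrm{Im}\,\zeta|$ and $j|\zeta|^{j-1}(1-|\zeta|^2)\le1-|\zeta|^{2j}$.

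Given an interior point $\zeta_0$, choose $q\ge2$ so that $\zeta=\zeta_0/(1-1/q)$ is also an interior point. The function
\[
f(t)=1+2\,\mathrm{Re}\sum_{j=1}^{q-1}(1-j/q)\zeta^je^{-\mathrm{i}jt}
\]
is a Fej\'er mean of a Poisson kernel, so it is nonnegative. For $N=2q-1$, the circulant matrix $Z$ with entries $Z_{il}=f(2\pi(l-i)/N)/N$ is stochastic. Its eigenvalues are $(1-j/q)\zeta^j$, $0\le j<q$, and their conjugates. They lie in $\Omega'$ and include $\zeta_0$. Take $H=\frac{\kappa+1}2I-\frac{\kappa-1}2Z$, whose row sums equal $1$. Since $H$ is normal and $\Omega$ is convex, $\mathcal{W}(H)\subset\Omega$.
\end{Proof}

\begin{Lemma}\label{LemGreen}
The Green function of the exterior of $\Omega$, with pole at infinity, has the value $g$ at $0$. Moreover, for every $\eta>0$ and all large $q$, there are \emph{real} numbers $r_1,\dots,r_q\in[1,\kappa]$ such that
\begin{equation}\label{realroots}
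\max_{\lambda\in\Omega}\prod_{j=1}^q|1-\lambda/r_j|\le e^{-q(g-\eta)}.
\end{equation}
\end{Lemma}
\begin{Proof}
For $\lambda\notin[1,\kappa]$, use the principal power to define
\[
w=\Big(\frac{\lambda-1}{\lambda-\kappa}\Big)^{\rho},\qquad G(\lambda)=\ln\Big|\frac{1+w}{1-w}\Big|.
\]
Since $|\arg w|<\rho\pi<\pi$, the function $G$ is harmonic off $[1,\kappa]$. It extends continuously to $\mathbb{C}$, and $G(\lambda)=\ln|\lambda|+O(1)$ at infinity. The exterior of $\Omega$ corresponds to $|\arg w|<\pi/2$. Hence $G>0$ outside $\Omega$, $G=0$ on its boundary, and $G\le0$ on $\Omega$. So $G$ is the Green function outside $\Omega$, and $G(0)=g$.

For fixed $|w|$, the value of $G$ decreases as $|\arg w|$ increases. Near a point of $(1,\kappa)$, $G$ is therefore the maximum of its two harmonic continuations from the upper and lower half-planes. It is thus subharmonic there, and the two endpoints are removable by continuity. The Riesz representation gives a probability measure $\mu$ on $[1,\kappa]$ with $G(\lambda)=\int\ln|\lambda-r|\,d\mu(r)+\mathrm{const}$. Consequently,
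\[
\int\ln|1-\lambda/r|\,d\mu(r)=G(\lambda)-g\le-g,\qquad\lambda\in\Omega.
\]
Let $\mu_q\to\mu$ weakly, where $\mu_q$ consists of $q$ atoms of mass $1/q$ in $[1,\kappa]$. Suppose $\lambda_q\to\lambda$ in $\Omega$. Truncating the logarithm from below, passing to the limit, and then removing the truncation gives $\limsup_q\int\ln|1-\lambda_q/r|\,d\mu_q\le-g$. Compactness of $\Omega$ now yields \eqref{realroots}.
\end{Proof}

For the next two lemmas, put $c=\cos\theta$ and
\[
\varphi(v)=|1-ve^{\mathrm{i}\theta}|=\sqrt{1-2cv+v^2},\qquad v\ge0.
\]
If $|\arg\lambda|\le\theta$, then $|1-\lambda T|\le\varphi(|\lambda|T)$. The function $\varphi$ is convex, decreases on $[0,c]$, and increases afterwards. It satisfies
\[
\max\{|1-v|,|v-c|\}\le\varphi(v)\le1+v.
\]
Also, $\varphi(v)\le1$ for $v\le2c$, and $\varphi(v)\le e^{-cv/2}$ for $v\le c$.

\begin{Lemma}\label{LemProd}
Let $F_a(r)=\prod_{j\ge0}\varphi\big(r(a+j)^{-1/\rho}\big)$. There is an integer $J\ge2$, depending only on $\theta$, such that $F_a(r)\le1$ for all real $a\ge J$ and $r\ge0$, and $F_J(r)\to0$ as $r\to\infty$.
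\end{Lemma}
\begin{Proof}
Let $f(u)=\ln\varphi(u^{-1/\rho})$. The classical formula
\[
\int_0^\infty\ln(1+vz)\,v^{-\rho-1}dv=\frac{\pi z^\rho}{\rho\sin\pi\rho},\qquad|\arg z|<\pi,
\]
with $z=e^{\mathrm{i}(\theta-\pi)}$, and a limit if $\theta=0$, gives
\begin{equation}\label{zero}
\int_0^\infty f(u)\,du=\frac{\pi\cos(\rho(\pi-\theta))}{\sin\pi\rho}=0.
\end{equation}
The function $f$ is positive before $u_0=(2c)^{-\rho}$ and negative after it. It decreases before $u_1=c^{-\rho}$ and increases after it.

For $r>0$ put $y=r^\rho$, so that $\ln F_a(r)=\sum_jf((a+j)/y)$. If $a\ge u_0y$, no term is positive. Suppose that $2\le a<u_0y$. Bound each term with $a+j\le u_1y$ by the integral over the preceding unit interval, and each other term by the integral over the following one. These intervals cover $[a-1,\infty)$ except for one unit interval $I$ containing $u_1y$. By \eqref{zero},
\[
\ln F_a(r)\le-\int_0^{a-1}f(u/y)\,du-\int_If(u/y)\,du .
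\]
From $\varphi(v)\ge|v-c|$ and $1/\rho\ge1$, we get $f(u/y)\ge\ln(c|u-u_1y|/u)$. Hence $-\int_If(u/y)\,du\le C_1+\ln(u_0y)$, where $C_1$ depends only on $\theta$.

The mean $t^{-1}\int_0^tf$ is positive and continuous on $(0,u_0]$, and it is asymptotic to $\rho^{-1}\ln(1/t)$ as $t\to0$. It is therefore at least $c_1(1+\ln(u_0/t))$ on $(0,u_0]$ for some $c_1>0$. With $\chi=\ln(u_0y/(a-1))>0$, we obtain
\[
\ln F_a(r)\le-c_1(a-1)(1+\chi)+C_1+\chi+\ln(a-1).
\]
If $J$ is large, the right-hand side is at most $-(1+\chi)$ for all $a\ge J$. Both claims follow.
\end{Proof}

For a word $W=(T_1,\dots,T_q)$ and $r\ge0$, define
\[
p_W(r)=\prod_{j}\varphi(rT_j),\qquad e_W(r)=\sum_jT_j\prod_{l>j}\varphi(rT_l).
\]
These will bound the responses to the initial state and to a bounded disturbance, respectively. They satisfy
\begin{equation}\label{rules}
p_{UV}=p_Up_V,\quad e_{UV}=e_Up_V+e_V,\quad e_W\le|W|e^{r|W|},
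\end{equation}
as well as $p_{W/k}(r)=p_W(r/k)$ and $e_{W/k}(r)=e_W(r/k)/k$.

\begin{Lemma}\label{LemWord}
There are constants $C_*\ge1$ and $M\ge L\ge1$, depending only on $\theta$, such that for every $R\ge1$ some word $W=W(R)$ has the following properties:
\begin{enumerate}
\item[(i)] $\#W\le C_*R^\rho$ and $3/4\le|W|\le L$;
\item[(ii)] $p_W(r)\le1/4$ for $1\le r\le R$;
\item[(iii)] $p_U(r)\le1$ and $e_U(r)\le M$ for every prefix $U$ of $W$ and $0\le r\le R$.
\end{enumerate}
\end{Lemma}
\begin{Proof}
Take $J$ from Lemma \ref{LemProd}. Choose $\beta_0$ so large that $F_J(r)\le1/4$ for $r\ge\beta_0$ and that the numbers $\ell_j=\beta_0j^{-1/\rho}$ satisfy $L_0:=\sum_{j\ge J}\ell_j\ge1$. Set
\begin{gather*}
b=2^{1/\rho}>2,\qquad L=10L_0/c,\qquad\Lambda_0=(16J)^2,\\
C_*=4(J+1)(4L_0/c^2)^\rho,\qquad\Lambda_d=\Lambda_0b^d(d+1)^4 .
\end{gather*}
The constant $M$ is fixed in Step 4, independently of $R$. We use induction on $\lfloor\log_2R\rfloor$. The induction hypothesis is needed only when $R\ge\Lambda_0$, so the argument also covers the initial cases. Throughout, $0\le r\le R$.

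\emph{Step 1: Damping words.} For $\Lambda\ge\Lambda_0$, let $V(\Lambda)$ be the concatenation, in increasing order of $i\ge0$, of the words
\[
W\big(R/(2^i\Lambda)\big)\big/(2^i\Lambda),\qquad 2^i\Lambda\le R .
\]
It is empty if $\Lambda>R$. By induction and \eqref{rules}, $V=V(\Lambda)$ and its prefixes $U$ satisfy
\begin{equation}\label{V1}
\begin{gathered}
\#V\le4C_*(R/\Lambda)^\rho,\qquad|V|\le2L/\Lambda,\\
p_U\le1,\qquad e_U\le2M/\Lambda,\qquad p_V\le\min\{1,(\Lambda/r)^2\}.
\end{gathered}
\end{equation}
The last bound holds because each $i$ with $2^i\Lambda\le r$ contributes a factor of at most $1/4$. We claim that, for every $Y\ge2$,
\begin{equation}\label{V2}
e_V(r)\le\frac{E}{\max\{r,\Lambda\}},\qquad E:=8Le^{LY}+\frac{8M}{Y}.
\end{equation}
For $r\le\Lambda$, this follows from the last inequality in \eqref{rules}. For $r>\Lambda$, put $y_i=r/(2^i\Lambda)$. The part of $V$ after its $i$th word is $V(2^{i+1}\Lambda)$, so
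\[
re_V(r)\le\sum_i\min\{M,Le^{Ly_i}\}\min\{y_i,4/y_i\}.
\]
We have $\sum_i\min\{y_i,4/y_i\}\le8$ and $\sum_{y_i>Y}4/y_i\le8/Y$. This proves \eqref{V2}.

\emph{Step 2: Construction.} Let $\bar d$ be the least integer with $b^{\bar d}\ge4L_0R/c^2$. Consider the binary tree with nodes $(d,i)$, $0\le d\le\bar d$, $0\le i<2^d$, and index sets
\[
I_{d,i}=\{j\ge J2^d:\ j\equiv i\ \mathrm{mod}\ 2^d\}.
\]
For $d<\bar d$, the set $I_{d,i}$ is the disjoint union of $I_{d+1,i}$, $I_{d+1,i+2^d}$, and $J$ smaller indices $j_1>\dots>j_J$. Define
\[
U_{d,i}=U_{d+1,i}\,U_{d+1,i+2^d}\,Z_1\cdots Z_J,\qquad Z_l=V(\Lambda_d)\,(\ell_{j_l}).
\]
We call the $Z_l$ the \emph{blocks} of this node. Each \emph{leaf} $U_{\bar d,i}$ is the single entry $4L_0b^{-\bar d}/c$. Finally, $W=U_{0,0}$.

Outside the damping words, $W$ has at most $(J+1)2^{\bar d}\le C_*R^\rho/2$ entries, of total length at most $L_0+4L_0/c\le L/2$. By \eqref{V1}, the damping words contain at most
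\[
\sum_dJ2^d\cdot4C_*R^\rho\Lambda_d^{-\rho}\le\frac{4JC_*R^\rho}{\sqrt{\Lambda_0}}\sum_{d\ge0}\frac1{(d+1)^2}\le\frac{C_*R^\rho}2
\]
entries. Their total length is at most $\sum_dJ2^d\cdot2L/\Lambda_d\le L/2$. This gives the upper bounds in (i).

\emph{Step 3: The bounds on $p$.} For every $j'\in I_{d,i}$, Lemma \ref{LemProd} gives
\begin{equation}\label{tail}
\prod_{j\in I_{d,i},\,j\ge j'}\varphi(r\ell_j)=F_{j'/2^d}(\beta_0b^{-d}r)\le1.
\end{equation}
At a leaf, $\sum_{j\in I_{\bar d,i}}\ell_j\le L_0b^{-\bar d}$ and $rL_0b^{-\bar d}\le c^2/4$. Using $\varphi(v)\le e^{-cv/2}$ on $[0,c]$ and $\varphi(v)\ge1-v\ge e^{-2v}$ on $[0,1/2]$, we get
\[
p_{U_{\bar d,i}}(r)\le\exp(-2rL_0b^{-\bar d})\le\prod_{j\in I_{\bar d,i}}\varphi(r\ell_j).
\]
Damping words have $p\le1$. Hence $p_{U_{d,i}}\le\prod_{j\in I_{d,i}}\varphi(r\ell_j)$ at every node. At the root this gives $p_W(r)\le F_J(\beta_0r)$, which proves (ii). If $|W|<1$, then $1/4\ge p_W(1)\ge1-|W|$, which completes (i).

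Next, every prefix of every $U_{d,i}$ has $p\le1$. If the prefix ends inside one of the two children, this follows by induction up the tree. Otherwise its $p$ is bounded by one of the products \eqref{tail}, because the indices $j_l$ are taken in decreasing order.

\emph{Step 4: The bound on $e$.} Let $Z=V(\Lambda_d)(\ell_j)$ be a block at depth $d$. Then $\ell_j\le L_0b^{-d}$, and \eqref{V2} gives
\begin{equation}\label{eZ}
e_Z\le e_{V(\Lambda_d)}(1+r\ell_j)+\ell_j\le LEb^{-d}.
\end{equation}
A leaf satisfies the same bound with $d=\bar d$. Put $Q_d=2L_0\Lambda_0(d+1)^4$, so that $1+\Lambda_d\ell_j\le Q_d$ and $\Lambda_d\le Q_db^d$. By \eqref{V1},
\[
p_Z\le\min\{1,(\Lambda_d/r)^2\}(1+r\ell_j)\le Q_d\min\{1,\Lambda_d/r\}.
\]
Moreover, $p_Z\le1$ if $rL_0b^{-d}\le2c$. Therefore, for fixed $r$ and $d$, a block at depth $d'\le d$ always has $p_Z\le Q_d$, and it can have $p_Z>1$ only if
\[
r/Q_d^2<b^{d'}<rL_0/(2c).
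\]
There are at most $\log_2(LQ_d^2)$ such depths $d'$.

A prefix $U$ of $W$ consists of complete blocks and leaves, possibly followed by a prefix of a damping word. Fix one of these blocks or leaves, at depth $d$. The part of $U$ that follows it is made of
\begin{itemize}
\item complete blocks of its own node and of the ancestors of that node, at most $J$ at each depth $d'\le d$;
\item complete node words;
\item at most one prefix of a node word or of a damping word.
\end{itemize}
Pieces of the last two kinds have $p\le1$. So the part in question has
\[
p\le\Pi_d:=Q_d^{\,J\log_2(LQ_d^2)}=\exp\big(O(\ln^2(d+2))\big),
\]
uniformly in $r$ and $R$. There are at most $J2^d$ blocks or leaves at depth $d$. By \eqref{rules}, \eqref{V1} and \eqref{eZ},
\[
e_U\le C_2E+\frac{2M}{\Lambda_0},\qquad C_2:=JL\sum_{d\ge0}(2/b)^d\,\Pi_d .
\]
The series converges because $b>2$, and $C_2$ depends only on $\theta$. Choose $Y=32C_2$ and $M=16C_2Le^{LY}$. Then $C_2E=3M/4$ and $2M/\Lambda_0\le M/4$. Thus $e_U\le M$, and the induction is complete.
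\end{Proof}

We now turn to the agents. After redundant inputs are deleted, any stabilizable pair with $B\ne0$ has coordinates $(y,z)$ in which
\begin{equation}\label{nf}
\begin{gathered}
B=\begin{bmatrix}I\\0\end{bmatrix},\qquad A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\\
\|A\|\le a,\qquad A_{22}+A_{22}^T\le-2\beta aI
\end{gathered}
\end{equation}
for some $a,\beta>0$, where $z$ may be absent. Indeed, once $B$ has this form, $(A_{22},A_{21})$ is stabilizable by the Hautus test. Replacing $y$ by $y-Fz$ for a suitable $F$ makes $A_{22}$ Hurwitz, and a Lyapunov equation then supplies the coordinates for $z$.

\begin{Lemma}\label{LemAgent}
Under \eqref{nf}, there are $\varepsilon,\gamma,C>0$, depending only on $\theta$ and $\beta$, with the following property. Let $k=a/\varepsilon$ and $K=k[\,I\ \ 0\,]$, and let the sampling intervals repeat the word $W(\kappa)/k$. Then
\[
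\|\Phi(t,\lambda)\|\le Ce^{-\gamma at},\qquad t\ge0,\ \lambda\in\Omega .
\]
\end{Lemma}
\begin{Proof}
Measure time in units of $1/k$, so that one cycle is $[0,\ell]$ with $\ell=|W(\kappa)|$. Let $\bar y$ and $\bar z$ be the maxima of $\|y\|$ and $\|z\|$ on this cycle, and let $y_0,z_0$ be the initial values. We have $\dot y=-\lambda y(t_s)+f$, where $\|f\|\le\bar f:=\varepsilon(\bar y+\bar z)$. Thus
\[
\|y(t_s+t)\|\le\varphi(|\lambda|t)\|y(t_s)\|+t\bar f,\qquad0\le t\le T_s .
\]
At the end of a prefix $U$, it follows that $\|y\|\le p_U(|\lambda|)\|y_0\|+e_U(|\lambda|)\bar f$. By convexity of $\varphi$, between two sampling instants $\|y\|$ is at most the larger of the two adjacent bounds. Put $\delta=M\varepsilon$ and assume $\delta\le1/8$. Lemma \ref{LemWord} and \eqref{nf} give
\begin{align*}
\bar y&\le\|y_0\|+\delta(\bar y+\bar z),\\
\|y(\ell)\|&\le\tfrac14\|y_0\|+\delta(\bar y+\bar z),\\
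\|z(t)\|&\le e^{-\beta\varepsilon t}\|z_0\|+\delta\bar y,\qquad0\le t\le\ell.
\end{align*}
Hence $\bar y+\bar z\le2(\|y_0\|+\|z_0\|)$ and $\bar y\le\frac54\|y_0\|+2\delta\|z_0\|$. Since $\ell\ge3/4$,
\begin{align*}
\|y(\ell)\|&\le\tfrac12\|y_0\|+2\delta\|z_0\|,\\
\|z(\ell)\|&\le(e^{-3\beta\varepsilon/4}+2\delta^2)\|z_0\|+\tfrac54\delta\|y_0\|.
\end{align*}
One cycle therefore multiplies $\|z\|+5\delta\|y\|$ by at most
\[
\max\{3/4,\ e^{-3\beta\varepsilon/4}+12M^2\varepsilon^2\},
\]
which is less than $1$ for small $\varepsilon$. In the original time, a cycle lasts at most $L\varepsilon/a$. Together with the bound on $\bar y+\bar z$, this proves the lemma.
\end{Proof}

The last lemma compresses a contracting word into an arbitrarily short time. Let $S^u_T$ denote \eqref{step} for the pair $(A_u,B_u)$ and a gain $K_u$. We call $(q,\vartheta)$, with $\vartheta>0$, a \emph{burst pair} if there is $C_0\ge1$ with the following property. For every $\delta>0$, there are state coordinates, a gain $K_u$, and a word $(T_1,\dots,T_q)$ of length at most $\delta$ such that, on $\Omega$,
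\begin{equation}\label{burst}
\|S^u_{T_j}(\lambda)\|\le C_0,\qquad\|S^u_{T_q}(\lambda)\cdots S^u_{T_1}(\lambda)\|\le\tfrac13e^{-\vartheta}.
\end{equation}

\begin{Lemma}\label{LemBurst}
Under Assumption \ref{Ass1}, there is a burst pair with $q/\vartheta\le C(n,\theta)\kappa^\rho$, where $C(n,\theta)$ depends only on $n$ and $\theta$. If $B_u$ has full row rank, there are burst pairs with $q/\vartheta$ arbitrarily close to $1/g$.
\end{Lemma}
\begin{Proof}
After deleting redundant inputs and changing state and input coordinates, we may write $(A_u,B_u)=(A_b+B_bF,B_b)$, where $(A_b,B_b)$ is a Brunovsky pair, that is, a collection of integrator chains. For $\omega\ge1$, multiply the $j$th state of each chain of length $l$ by $\omega^{l-j}$. The pair becomes $(\omega A_b+B_bF_\omega,B_b)$ with $\|F_\omega\|\le\|F\|$.

Now apply fixed coordinates that bring $(A_b,B_b)$ to the form \eqref{nf}, with constants $a_b,\beta_b$. The term $B_bF_\omega$ affects only the first block row. For large $\omega$, \eqref{nf} therefore holds with $a=2\omega a_b$ and $\beta=\beta_b/2$. There are finitely many Brunovsky pairs of dimension at most $n$, so $\beta$ can be chosen to depend only on $n$.

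A cycle in Lemma \ref{LemAgent} lasts between $3\varepsilon/(4a)$ and $L\varepsilon/a$. Hence some number $l_0=l_0(n,\theta)$ of cycles gives the second inequality in \eqref{burst} with $\vartheta=1$. They contain $q\le l_0C_*\kappa^\rho$ intervals, and their total length tends to zero as $\omega\to\infty$. Each interval has $aT_j\le\varepsilon L$ and $kT_j\le L$, so $C_0$ can be taken independent of $\omega$.

If $B_u$ has full row rank, choose $K_u$ with $B_uK_u=kI$. Let $T_j=1/(kr_j)$, with $r_j$ as in \eqref{realroots}. As $k\to\infty$, $S^u_{T_j}(\lambda)\to(1-\lambda/r_j)I$ uniformly on $\Omega$. Thus \eqref{burst} holds for large $k$ with $C_0=\kappa$ and $\vartheta=q(g-\eta)-\ln6$. Take $\eta$ small and $q$ large.
\end{Proof}

\section{Static Network Case}
We first show that the rate $\kappa^\rho$ can be reached with a fixed gain and a fixed level of performance.

\begin{Theorem}\label{ThmUniform}
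Under Assumption \ref{Ass1}, there are a gain $K$ and constants $C,\gamma>0$, depending only on $(A,B,\theta)$, such that for every $\kappa>1$ some cyclic schedule with
\[
\nu\le C\kappa^\rho,\qquad T_s\le C
\]
achieves consensus for every static network with spectrum in $\Omega$. If, in addition, $\mathcal{W}(D^{1/2}HD^{-1/2})\subset\Omega$ for a positive definite diagonal $D$, then
\begin{equation}\label{uniform}
\|\bar x(t)\|_D\le Ce^{-\gamma t}\|\bar x(0)\|_D,\qquad t\ge0.
\end{equation}
In particular, \eqref{uniform} holds with $D=I$ for every symmetric $H$ with spectrum in $[1,\kappa]$.
\end{Theorem}
\begin{Proof}
Use the design of Lemma \ref{LemAgent}. Its gain does not depend on $\kappa$. Its intervals are at most $L/k$, and its rate is $k\,\#W/|W|\le\frac43kC_*\kappa^\rho$. A Schur decomposition of $H$ makes the transition matrix of one cycle block triangular. The diagonal blocks are $\Phi(|W|/k,\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $H$, and they are Schur stable by Lemma \ref{LemAgent}. This proves consensus. Since $\Phi(t,\lambda)$ is a polynomial in $\lambda$, \eqref{uniform} follows from \eqref{CP} with $X=D^{1/2}HD^{-1/2}$.
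\end{Proof}

The next theorem gives the order of $\nu^*$ in Problem \ref{Prob}, and its exact value in the fully actuated case.

\begin{Theorem}\label{ThmRate}
Under Assumption \ref{Ass1}, for all $\kappa>1$ and $0\le\theta<\pi/2$,
\begin{equation}\label{main}
\frac{\max\{\alpha,h/m\}}{\ln\dfrac{\kappa^\rho+1}{\kappa^\rho-1}}\ \le\ \nu^*\ \le\ C(n,\theta)\,\alpha\,\kappa^\rho .
\end{equation}
If the non-decaying modes are fully actuated, then
\begin{equation}\label{exact}
\nu^*=\alpha\Big/\ln\frac{\kappa^\rho+1}{\kappa^\rho-1}.
\end{equation}
The lower bound holds for arbitrary, not necessarily cyclic, schedules, even if consensus is required only for normal $H$.
\end{Theorem}
\begin{Proof}
First, we prove the lower bound. Take $0\le\theta'<\theta$, or $\theta'=0$ if $\theta=0$. Let $\Omega_1=\Omega(\kappa,\theta')$, let $G_1$ be the Green function of its exterior, and put $g_1=G_1(0)$. If a design achieves consensus for all normal $H$ in the class, then Lemma \ref{LemReal} shows that $\Phi(t_s,\lambda)\to0$ for each $\lambda\in\Omega_1$.

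Let $P_s$ be polynomials of degree at most $ds$ that are bounded in $s$ at each point of $\Omega_1$. We claim that
\begin{equation}\label{BW}
\limsup_{s\to\infty}s^{-1}\ln|P_s(0)|\le dg_1.
\end{equation}
By Baire's theorem, the $P_s$ are uniformly bounded on some subinterval of $[1,\kappa]$. Bernstein's inequality for polynomial growth off an interval then bounds $s^{-1}\ln^+|P_s|$ on $\Omega_1$, uniformly in $s\ge1$. The function $\ln|P_s|-dsG_1$ is subharmonic outside $\Omega_1$, including at infinity. If $\mu_0$ is the harmonic measure of that domain at $0$, then
\[
s^{-1}\ln|P_s(0)|\le dg_1+\int s^{-1}\ln^+|P_s|\,d\mu_0 .
\]
The integral tends to zero by dominated convergence, which proves \eqref{BW}.

Let $v$ be a unit eigenvector of $A$ whose eigenvalue has real part $\alpha$. The polynomial $P_s(\lambda)=v^*\Phi(t_s,\lambda)v$ has degree at most $s$, and $|P_s(0)|=e^{\alpha t_s}$. So \eqref{BW} gives $\nu\ge\alpha/g_1$.

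Next, let the orthonormal columns of $X$ span the invariant subspace of $A$ for the eigenvalues with positive real parts. Put $P_s(\lambda)=\det(X^T\Phi(t_s,\lambda)X)$, so that $P_s(0)=e^{ht_s}$. The coefficient of $\lambda$ in \eqref{step} has rank at most $m$, so every minor of $S_T(\lambda)$ has degree at most $m$. By the Cauchy--Binet formula, $\deg P_s\le ms$, and hence $\nu\ge h/(mg_1)$. Letting $\theta'\to\theta$ and using Lemma \ref{LemGreen} proves the lower bound.

Second, we show that $\nu^*\le\alpha q/\vartheta$ for every burst pair. Fix $0<\delta<\vartheta$ and the corresponding word and gain, and let $K$ act on the non-decaying part of the state only. There is $C_\delta$ such that
\begin{equation}\label{pause}
\|S^u_T(\lambda)\|\le C_\delta e^{(\alpha+\delta)T},\qquad T>0,\ \lambda\in\Omega .
\end{equation}
Let one cycle consist of $l$ copies of the word, followed by a single interval of length $T=l(\vartheta-\delta)/(\alpha+\delta)$. On $\Omega$, its transition matrix has norm at most $C_\delta e^{-l\delta}$, which is less than $1$ for large $l$. As in Theorem \ref{ThmUniform}, the non-decaying part of $\bar x$ then converges exponentially. So do the inputs, and hence so does the stable part. The rate is at most $(lq+1)/T$. Letting $l\to\infty$ and then $\delta\to0$ gives $\nu^*\le\alpha q/\vartheta$. Lemma \ref{LemBurst} completes the proof of \eqref{main} and \eqref{exact}.
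\end{Proof}

For comparison, we record the limit of periodic sampling. For $m=1$ it is the determinant obstruction of \cite{YouXie}.

\begin{Theorem}\label{ThmPeriodic}
Let $\mathrm{tr}A>0$. If a periodic design achieves consensus for all static networks with spectrum in $[1,\kappa]$, then $\nu\ge(\kappa-1)\,\mathrm{tr}A/(2m^2)$. If $m=1$, then $\nu\ge\mathrm{tr}A/\ln\frac{\kappa+1}{\kappa-1}$.
\end{Theorem}
\begin{Proof}
Let $T=1/\nu$. Taking $N=1$ shows that the polynomial $\det S_T(\lambda)$, of degree at most $m$, has modulus less than $1$ on $[1,\kappa]$. Define $g_0>0$ by $\cosh g_0=\frac{\kappa+1}{\kappa-1}$. The extremal property of Chebyshev polynomials gives $e^{T\mathrm{tr}A}\le\cosh(mg_0)$, which is the claim for $m=1$. In general, $\ln\cosh(mg_0)\le m^2g_0^2/2\le2m^2/(\kappa-1)$.
\end{Proof}

\begin{Remark}
The designs that approach \eqref{exact} use large gains and long pauses, and their transients are large. The design of Theorem \ref{ThmUniform} avoids this at the cost of a factor in the rate that does not depend on $\kappa$. We have not optimized this factor, and the proof gives a very large value. The saving concerns the average rate, since the schedule still contains intervals of length $O(1/\kappa)$. Formula \eqref{exact} cannot hold for all agents, as \eqref{main} shows when $h>m\alpha$.
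\end{Remark}

\section{Switching Network Case}
A switch may occur just before a long interval and destroy the cancellations on which the schedule relies. We show that a dwell time is enough to absorb this effect.

\begin{Assumption}\label{Ass2}
There is a positive definite diagonal matrix $D$ such that $\mathcal{W}(D^{1/2}H_pD^{-1/2})\subset\Omega$ for all $p$.
\end{Assumption}

\begin{Remark}
In \cite{LiuHuang20}, a common $D$ with $DH_p+H_p^TD>0$ is assumed. This says that the numerical ranges above lie in the open right half-plane. Up to the scaling of $K$, it is therefore equivalent to Assumption \ref{Ass2} for some $\kappa$ and $\theta$.
\end{Remark}

For $\tau>0$, let $\nu^*_\tau$ be the infimum of the rates of the designs that achieve consensus for all families satisfying Assumption \ref{Ass2} and all signals whose switching instants are at least $\tau$ apart. The design may depend on $\tau$, but not on the family or the signal.

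\begin{Theorem}\label{ThmDwell}
Under Assumption \ref{Ass1}, for every $\tau>0$, the number $\nu^*_\tau$ satisfies the bounds \eqref{main}, with the same constant $C(n,\theta)$. If the non-decaying modes are fully actuated, then $\nu^*_\tau=\alpha/g$.
\end{Theorem}
\begin{Proof}
The matrices of Lemma \ref{LemReal} satisfy Assumption \ref{Ass2} with $D=I$, so the lower bound of Theorem \ref{ThmRate} applies.

For the upper bound, take a burst pair and use again $l$ copies of its word followed by one interval $T$. We estimate the non-decaying part of the error in the norm $\|\cdot\|_D$. By \eqref{CP} and \eqref{burst}, a copy during which no switch occurs has gain at most $e^{-\vartheta}$, and any copy has gain at most $(3C_0)^q$. The $l$ copies last at most $l\delta$, so at most $l\delta/\tau+1$ of them contain a switch. The final interval uses only the graph present at its beginning, so its gain is at most three times the bound \eqref{pause}.

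Put $\vartheta'=\vartheta+q\ln(3C_0)$. The gain of a cycle is then at most
\[
3C_\delta\exp\big((\alpha+\delta)T-l\vartheta+(l\delta/\tau+1)\vartheta'\big).
\]
For small $\delta$, choose $T=l(\vartheta-\delta-\delta\vartheta'/\tau)/(\alpha+\delta)>0$. The bound becomes $3C_\delta e^{\vartheta'-l\delta}$, which is less than $1$ for large $l$, so consensus is achieved. Since $\vartheta'$ does not depend on $\delta$, letting $l\to\infty$ and then $\delta\to0$ gives $\nu^*_\tau\le\alpha q/\vartheta$. Now apply Lemma \ref{LemBurst}.
\end{Proof}

Without a dwell time, the saving disappears.

\begin{Theorem}\label{ThmArb}
Let $\alpha>0$. If a design achieves consensus for one follower whose weight switches arbitrarily between $1$ and $\kappa$, then $\nu\ge\alpha/\ln\frac{\kappa+1}{\kappa-1}$.
\end{Theorem}
\begin{Proof}
Let $w^*$ be a left eigenvector of $A$ whose eigenvalue has real part $\alpha$, and choose $\bar x(0)$ with $w^*\bar x(0)\ne0$. The function $v(\lambda)=w^*S_{T_s}(\lambda)\bar x(t_s)$ is affine, so $(\kappa-1)v(0)=\kappa v(1)-v(\kappa)$. One of the two weights therefore gives
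\[
|w^*\bar x(t_{s+1})|\ge\frac{\kappa-1}{\kappa+1}e^{\alpha T_s}|w^*\bar x(t_s)|.
\]
Choose this weight at every step. Consensus forces $\alpha t_s<s\ln\frac{\kappa+1}{\kappa-1}$ for all large $s$.
\end{Proof}

\section{Asynchronous Sampling Case}
We now drop the common clock. Extend a cyclic schedule to all $s\in\mathbb{Z}$. Suppose that follower $i$ evaluates \eqref{law} at time $0$ and at the positive instants $t_s+o_i$, where $o_i\in\mathbb{R}$ is its clock offset, and holds its input in between. Even for first-order agents, the uniform bound \eqref{uniform} then becomes incompatible with any saving in order.

\begin{Theorem}\label{ThmOffset}
Let $A=\alpha>0$, $B=1$ and $\kappa\ge3$. Suppose that a cyclic design satisfies $\sup_t\|\bar x(t)\|\le C\|\bar x(0)\|$ with one constant $C$ for all $N$, all offsets, and all symmetric network matrices with spectrum in $[1,\kappa]$. Then $T_s<10^5/(\alpha\kappa)$ for every $s$, and hence $\nu>10^{-5}\alpha\kappa$.
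\end{Theorem}
\begin{Proof}
A single follower with weight $1$ diverges if $K<\alpha$, so $K\ge\alpha$. Put $\omega=K\kappa$, and suppose that some interval $T$ of the cycle has $\omega T\ge10^5$. We call it the long interval.

Let $H$ be tridiagonal, with diagonal entries $(\kappa+1)/2$ and adjacent entries $-(\kappa-1)/4$. Its spectrum lies in $[1,\kappa]$. With $d=K(\kappa+1)/2$ and $\eta=K(\kappa-1)/4$, the errors obey
\[
\dot{\bar x}_i=\alpha\bar x_i-d\,\bar x_i(t^i)+\eta\big(\bar x_{i-1}(t^i)+\bar x_{i+1}(t^i)\big),
\]
where $t^i$ is the latest sampling instant of follower $i$ and $\bar x_0=\bar x_{N+1}=0$. Note that $d+2\eta=\omega$, $\alpha\le d$, and $\eta\ge\omega/6$.

Put $\delta=1/(144\omega)$ and $\tau_j=j(\delta+T/2)$. For $j\ge0$, choose the offsets so that follower $2j+2$ ends a long interval at $\tau_j$ and follower $2j+3$ begins one at $\tau_j+\delta$. Let $\bar x_1(0)=1$, and let the other initial errors be zero. We prove the following by induction, as long as $2j+2\le N$. There is $X_j\ge0.9\cdot2^j$ such that
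\[
X_j\le\bar x_{2j+1}\le2X_j\quad\text{on }[\tau_j,\tau_j+\delta],
\]
and all errors with index greater than $2j+1$ vanish on $[0,\tau_j]$. For $j=0$ we may take $X_0=0.9$, because no error moves by more than $1/71$ on $[0,\delta]$.

Assume the claim for $j$, and write $i=2j+1$ and $X=X_j$. The last sample of follower $i+3$ before $\tau_{j+1}$ is taken no later than $\tau_j$, and it reads zero. Hence all errors with index at least $i+3$ vanish on $[0,\tau_{j+1}]$.

Let $Y$ be the maximum of $|\bar x_{i+1}|$ and $|\bar x_{i+2}|$ on $[\tau_j,\tau_j+\delta]$. On this interval both derivatives are bounded in modulus by $2\omega Y+2\eta X$, so $Y\le3\eta\delta X$. Since follower $i+1$ samples at $\tau_j$, on the same interval we have
\[
\dot{\bar x}_{i+1}\ge\eta X-2\omega Y\ge\eta X/2,\qquad|\dot{\bar x}_{i+2}|\le2\omega Y .
\]
At time $\tau_j+\delta$, therefore, $\bar x_{i+1}\ge\eta\delta X/2$ and $|\bar x_{i+2}|\le\eta\delta X/24$. Follower $i+2$ samples at this time and leaves with velocity
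\[
v=(\alpha-d)\bar x_{i+2}+\eta\bar x_{i+1}\ge\eta^2\delta X/4 .
\]
In particular, $|\bar x_{i+2}(\tau_j+\delta)|\le v/\omega$. Let $\psi(t)=(e^{\alpha t}-1)/\alpha\ge t$. For $0\le t\le T$,
\[
\bar x_{i+2}(\tau_j+\delta+t)=\bar x_{i+2}(\tau_j+\delta)+v\psi(t).
\]
We have $\psi(T/2+\delta)=e^{\alpha\delta}\psi(T/2)+\psi(\delta)\le1.1\psi(T/2)$ and $1/\omega\le0.1\psi(T/2)$. So the claim holds for $j+1$ with
\[
X_{j+1}=0.9\,v\,\psi(T/2)\ge\frac{\omega T}{46080}X\ge2X .
\]
Since $N$ is arbitrary, no constant $C$ exists. Therefore $T_s<10^5/\omega\le10^5/(\alpha\kappa)$ for all $s$.
\end{Proof}

\section{An Example}
Consider $A=B=1$ and a symmetric $H$ with extreme eigenvalues $1$ and $\kappa$. With $D=I$, the admissible bound on the intervals in \cite{LiuHuang20} evaluates to
\[
\frac{1-1/K}{\kappa(1+K\kappa)}<\frac1{4\kappa^2},
\]
where $K>1$ is the gain obtained there. For $\kappa=10^4$, that criterion asks for more than $4\times10^8$ samples per unit time. By Theorem \ref{ThmPeriodic}, every periodic design for the class needs at least about $5000$. By \eqref{exact}, the infimum over all designs is about $50$. For digraphs with spectrum in $\Omega(10^4,\pi/4)$, we have $\rho=2/3$, and the infimum is about $232$.

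A saving is already visible with two intervals. For $r>1/K$, the interval $T=\ln\frac{r}{r-1/K}$ gives $S_T(\lambda)=\frac{r-\lambda}{r-1/K}$. Let $\kappa=9$, $K=10/9$ and $r=5\pm2\sqrt2$. The two intervals are approximately $0.122$ and $0.535$, and one cycle multiplies the mode $\lambda$ by
\[
\frac{(\lambda-5)^2-8}{8.81},
\]
whose modulus is at most $8/8.81$ on $[1,9]$. The rate is $2/\ln(17/8.81)\approx3.04$. The periodic limit is $1/\ln(5/4)\approx4.48$, and the infimum \eqref{exact} is $1/\ln2\approx1.44$.

\section{Conclusion}
For stabilizable, exponentially unstable agents under the synchronous constant-gain law \eqref{law}, we have shown that the least average sampling rate over weighted networks with spectrum in $\Omega(\kappa,\theta)$ has order $\kappa^{\pi/(2\pi-2\theta)}$. We have found its exact value when the non-decaying modes are fully actuated. The same bounds hold under switching with a prescribed dwell time and a common numerical range condition. Under the hypotheses of Theorems \ref{ThmPeriodic}, \ref{ThmArb} and \ref{ThmOffset}, equal spacing, arbitrary switching and arbitrary clock offsets each force a rate of order at least $\kappa$.

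The exact constant for underactuated agents remains open. In particular, we do not know whether the lower bound $h/g$ is sharp for all single-input agents. It would also be useful to determine how accurately the clocks must agree for the saving to persist.

\end{document}
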